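# Nonparametric Teaching with the Wrong Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

A nonparametric teacher steers a kernel gradient descent learner from $f^0$ to a target $f^*$ by choosing the examples it sees. We study the case in which every example is labeled by one fixed function $g$, which may be unrelated to the target. For Gaussian, smooth Matérn and similar kernels in dimension at least two, we determine what can be taught. If $g$ is continuously differentiable and agrees with each of $f^0$ and $f^*$ somewhere, then $f^*$ is teachable exactly when $\|f^*-g\|_{\mathcal H}\le\|f^0-g\|_{\mathcal H}$. When $g$ lies outside the learner's Hilbert space $\mathcal H$, both sides are infinite and every such target is teachable.

For $g\in\mathcal H$ and strict inequality, we also determine the iterative teaching dimension. Up to constant factors in length and accuracy, and an explicit additive term, it is the minimum of $N+\|c\|_1^2$ over kernel expansions $\sum_{i\le N}c_iK_{x_i}$ that approximate $f^*-f^0$. This quantity does not involve $g$, so wrong labels teach at the same rate as correct ones. The formula also shows that greedy teaching can be exponentially slower than optimal teaching.

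## 1. Introduction

Machine teaching (Zhu, 2015) asks how few examples a teacher needs in order to bring a learner to a known target model. In the batch version the examples are handed over together, and their least number is the teaching dimension (Goldman & Kearns, 1995). In the iterative version the learner takes a gradient step after each example. Order then matters, and the length of the shortest successful sequence is the *iterative teaching dimension* (ITD) (Liu et al., 2017).

Zhang et al. (2023a) carried the iterative version over to functional gradient descent in a reproducing kernel Hilbert space (RKHS). They proposed a random teacher (RFT) and a greedy teacher (GFT), which presents the point of largest error. Their bounds count the steps until the loss derivative at a selected example is small. They do not solve the optimization problem posed in that paper, which is to make $\|f^t-f^*\|_{\mathcal H}$ small with the shortest sequence.

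The same paper reports an experiment on *alternative teaching*. A learner moved from an image of the digit 8 toward the digit 0, although a fifth of its examples came from the letter O. The authors linked this success to the similarity of the two shapes. This raises a question: *if all labels come from one fixed function $g$, which targets can be taught, and with how many examples?* The case $g=f^*$ is the ordinary ITD problem. Our contributions are the following.

- We characterize the teachable targets (Theorem 9). Among models that agree with $g$ somewhere, the only obstruction is that the RKHS distance to $g$ cannot increase. Similarity of shape plays no role. Labels outside the RKHS, even on one small patch, remove the obstruction altogether (Corollary 10).

- We determine the ITD of an individual target (Theorem 11). It is governed by the sparsity plus the squared $\ell_1$ norm of an approximating expansion, whether or not the labels are correct.

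- We compare this optimum with teachers that run one correctly labeled sequence for all accuracies $\epsilon$, as GFT and RFT do (Proposition 13). For a Matérn target the optimum is $\Theta(\epsilon^{-2})$, while their exponent is at least 4. For a Gaussian target the optimum is polylogarithmic, while their exponent is at least 2.

## 2. Related Work

**Machine teaching.** Nonparametric teaching has been extended to multiple learners, implicit neural representations and attention learners (Zhang et al., 2023b; 2024; 2026). These works select examples greedily and prove descent guarantees. Liu et al. (2021) let the teacher synthesize labels. Lessard et al. (2019) treat parametric teaching as an optimal control problem and show that greedy teachers can be far from optimal. We share their viewpoint, but their teacher chooses labels as well as inputs, and their learner is finite-dimensional.

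For the square loss, RFT is noiseless stochastic gradient descent, whose rates were found by Berthier et al. (2020). GFT is matching pursuit with shrinkage; see Klusowski & Siegel (2023) for worst-case rates. These results analyze a given rule, whereas we optimize over all sequences.

**Data ordering attacks.** Shumailov et al. (2021) showed that reordering clean data can corrupt training and plant backdoors. Lu et al. (2023) study which models become stationary points once poisoned data are added. We know of no earlier description of the models that an attacker can reach in an RKHS by selection and ordering alone.

**Products of projections.** Each step of a square-loss learner is a relaxed projection onto a hyperplane. With finitely many hyperplanes, all orbits are bounded (Meshulam, 1996; see also Bauschke & Tung, 2026). Our results show how much this changes for a continuum of hyperplanes. We borrow three known ideas:

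- Many small projections can rotate a vector with almost no loss of norm, as in Kopecká & Paszkiewicz (2017).
- Closed loops of controls can produce net motion, and a fixed point argument can make that motion exact. Both are standard in geometric control (Montgomery, 2002).
- Vectors can be ordered so that their partial sums stay small (Kadets & Kadets, 1997).

## 3. Notations

Throughout, $d\ge2$, and $\mathcal X$ is either a compact convex subset of $\mathbb R^d$ with nonempty interior or the torus $\mathbb R^d/\mathbb Z^d$. Let $\mathcal H$ be the RKHS of a kernel $K$ on $\mathcal X$, with norm $\|\cdot\|$, and write $K_x=K(x,\cdot)$. We set $\|u\|=\infty$ for $u\notin\mathcal H$.

Measures are signed and, unless stated otherwise, finitely supported. For $\mu=\sum_ic_i\delta_{x_i}$ with distinct $x_i$, let $K\mu=\sum_ic_iK_{x_i}$ and $|\mu|=\sum_i|c_i|$, and let $\#\mu$ be the number of atoms.

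The labeling $g:\mathcal X\to\mathbb R$ is fixed. It is $C^1$ everywhere in this paper except in Corollary 10. The **state** of a model $f\in\mathcal H$ is its residual $r=g-f$. Two states differ by an element of $\mathcal H$, and we measure their distance in $\mathcal H$.

**Definition 1.** The **gain** of a measure $\mu$ at a state $r$ is
$$F_r(\mu)=2\int r\,d\mu-\|K\mu\|^2 .$$

Expanding squares gives
$$F_r(\mu+\nu)=F_r(\mu)+F_{r-K\mu}(\nu). \tag{1}$$
If $h\in\mathcal H$ agrees with $r$ on the support of $\mu$, then also
$$F_r(\mu)=\|h\|^2-\|h-K\mu\|^2. \tag{2}$$
For $g\in\mathcal H$, the gain is thus the decrease of $\|r\|^2$ when $K\mu$ is added to the model.

**Definition 2.** A state $r$ is **regular** if it has a regular zero, that is, an interior point $p$ with $r(p)=0$ and $\nabla r(p)\ne0$.

Since $d\ge2$, the implicit function theorem shows that a regular state has infinitely many regular zeros.

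## 4. Nonparametric Teaching with Fixed Labels

We first describe the learner. We then construct a teacher that carries out a prescribed change of the model, and use it to analyze teachability and the ITD. All proofs are in Appendix B.

### 4.1 Teaching settings

In each round the teacher presents one point $x\in\mathcal X$ with its label $g(x)$. Points may be repeated. The learner has a loss $\mathcal L$ and a learning rate $\eta$, and updates
$$f\leftarrow f-\eta\,\partial_1\mathcal L\big(f(x),g(x)\big)K_x .$$

**Assumption 3.** We have $K(x,x)=1$ and $\kappa:=\min K>0$. The feature map $x\mapsto K_x$ is $C^1$ into $\mathcal H$. The vectors $K_x$ ($x\in\mathcal X$) and $\partial_iK_x$ ($x$ interior, $1\le i\le d$) are linearly independent.

This holds for Gaussian kernels, for Matérn kernels with smoothness parameter above 1, and for their normalized periodizations. Independence follows from the positivity of their Fourier transforms.

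The assumption gives $\|h\|_\infty\le\|h\|$ and $\|\nabla h\|_\infty\le C\|h\|$, so the regular states form an open set. It also implies that finite combinations of the $K_x$ can take arbitrary values and gradients at finitely many interior points.

**Assumption 4.** The derivative $\partial_1\mathcal L$ is continuous, $\partial_1\mathcal L(y,y)=0$, and for some $\alpha>0$,
$$\alpha\le\eta\,\frac{\partial_1\mathcal L(u,y)-\partial_1\mathcal L(v,y)}{u-v}\le1\qquad(u\ne v).$$

The square loss $(u-y)^2$ with $0<\eta\le1/2$ is an example. In terms of states, the update is
$$r\leftarrow r-cK_x,\qquad c=\psi_x(r(x)),$$
where $\psi_x(0)=0$ and $\psi_x$ has slopes in $[\alpha,1]$. The **deposit** of a teaching sequence is $\sum_tc_t\delta_{x_t}$. By (1), its gain is the sum of the gains of the steps.

**Definition 5.** $\mathrm{ITD}_g(\epsilon)$ is the least length of a sequence that takes $f^0\in\mathcal H$ to within $\epsilon$ of $f^*\in\mathcal H$. The target is **teachable** if this is finite for every $\epsilon>0$. We then also say that the state $g-f^*$ is **approachable** from $g-f^0$.

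### 4.2 A functional teaching algorithm

For a finite set $S\subset\mathcal X$ with Gram matrix $G_S$, let $\|r\|_S$ be the norm of the interpolant of $r|_S$ in $\operatorname{span}\{K_x:x\in S\}$.

**Lemma 6.**

(a) Every teaching sequence acts on states as a nonexpansive map. Hence approachability is transitive, and is preserved under limits of the initial and final states.

(b) The gain of a step at $x$ with coefficient $c$ lies between $\max\{c^2,\alpha r(x)^2\}$ and $r(x)^2$.

(c) Presenting each point of $S$ once multiplies $\|r\|_S^2$ by at most $1-\alpha\lambda_{\min}(G_S)/(\#S)^2$.

(d) If a state $v$ has a zero, there is a finite set $S$ of zeros of $v$ such that $v+\operatorname{span}\{K_x:x\in S\}$ contains regular states arbitrarily close to $v$.

By (b) and the Cauchy–Schwarz inequality, a nonzero measure $\mu$ can be a deposit only if $F_r(\mu)>0$. Depositing it takes at least $\max\{\#\mu,|\mu|^2/F_r(\mu)\}$ steps. Our main tool is a converse.

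**Definition 7.** A **$\rho$-plan near a set $\mathcal A$** of states consists of a state $r$ and measures $0=\nu_0,\nu_1,\dots,\nu_J$. Writing $r_j=r-K\nu_j$, $\mu_j=\nu_j-\nu_{j-1}$ and $F=F_r(\nu_J)$, we require $F>0$ and, for all $j$,
$$\operatorname{dist}(r_j,\mathcal A)\le\rho,\qquad|\mu_j|\le\rho,\qquad|F_r(\nu_j)-jF/J|\le\rho .$$
The plan is **nodal** if in addition $|r_{j-1}|\le\rho$ on the support of $\mu_j$, for each $j$.

Put $\Lambda(\epsilon)=\epsilon^{-1/k}$ if $g$ and the feature map are $C^k$, $k\ge1$. If they are real analytic in the interior of $\mathcal X$, we may instead put $\Lambda(\epsilon)=\log^2(3/\epsilon)$.

**Theorem 8 (Execution of plans).** For every compact set $\mathcal A$ of regular states there are $\rho,C>0$ with the following property. For every $\rho$-plan near $\mathcal A$ and every $\epsilon\in(0,1]$, some sequence of at most
$$C\Big(\sum_j\#\mu_j+\frac{J^2}{F}+J\Lambda(\epsilon/J)\Big)$$
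examples takes $r$ to within $\epsilon$ of $r_J$.

The teacher behind this theorem works near the zero set of the residual. There, coefficients of either sign are available and use little gain. It reserves two short segments crossing the zero set, called *tracks*, and executes one step $\mu$ of a nodal plan in three phases.

1. It uses the first track to adjust the residual at each atom of $\mu$, and presents the atom when the learner's coefficient will be exactly the desired one.
2. It takes one larger step, tuned so that the total gain equals $F_r(\mu)$.
3. It alternates between the tracks along closed loops, chosen to cancel the effect of everything deposited on them.

General plans are reduced to nodal ones by sweeping the zero set across $\mathcal X$ and back, at zero net gain.

### 4.3 Analysis of Teachability and Iterative Teaching Dimension

**Theorem 9 (Teachable targets).** Under Assumptions 3 and 4, suppose that $f^0$ and $f^*$ each agree with $g$ at some point. Then $f^*$ is teachable if and only if
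$$\|f^*-g\|\le\|f^0-g\|. \tag{3}$$
In particular, it is always teachable when $g\notin\mathcal H$. When (3) holds, for each $\epsilon$ and $\alpha$ a single sequence achieves accuracy $\epsilon$ for all losses and learning rates satisfying Assumption 4 with that $\alpha$.

The last statement covers the gray-box setting of Zhang et al. (2023a), and the teacher does not even need to observe the iterates. Smooth labels are needed only on a patch, provided that the patch is not realizable.

**Corollary 10.** Let $g:\mathcal X\to\mathbb R$ be arbitrary. Suppose that on some closed ball $U\subset\mathcal X$ it is $C^1$ and is not the restriction of a function in $\mathcal H$. Then every $f^*\in\mathcal H$ that agrees with $g$ at some point of $\mathcal X$ is teachable from every $f^0\in\mathcal H$.

To count examples, define
$$\Phi(\epsilon)=\inf\big\{\#\nu+|\nu|^2:\ \|f^*-f^0-K\nu\|\le\epsilon\big\}.$$
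This depends only on the kernel and on $f^*-f^0$. Put $R(\epsilon)=\epsilon^{-2/(k-1)}$ if the feature map is $C^k$ with $k\ge2$, and $R(\epsilon)=\log^4(1/\epsilon)$ if it is analytic.

**Theorem 11 (Iterative teaching dimension).** Let Assumptions 3 and 4 hold, let the feature map be $C^k$ with $k\ge2$ or analytic, and let $g\in\mathcal H$. Suppose that either

- $g=f^*\ne f^0$, or
- $f^0$ and $f^*$ each agree with $g$ somewhere, and (3) is strict.

Then there is a constant $C$ such that, for all sufficiently small $\epsilon$,
$$\mathrm{ITD}_g(\epsilon)\ge\frac{\Phi(\epsilon)}{1+\|f^0-g\|^2},\qquad \mathrm{ITD}_g(2\epsilon)\le C\big(\Phi(\epsilon)+R(\epsilon)\big).$$
In particular, $\mathrm{ITD}_g(\epsilon)=\Theta(\Phi(\epsilon))$ whenever $R(\epsilon)=O(\Phi(\epsilon))$ and $\Phi(\epsilon)=O(\Phi(2\epsilon))$.

**Remark 12.** The constant $C$ depends on the kernel, the learner, $f^0$, $f^*$ and $g$, and it may be large. The teacher of Theorem 11 knows $\mathcal L$ and $\eta$. Its sequence comes from a fixed point theorem, and we make no claim about the cost of computing it.

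## 5. Examples and Results

**Alternative teaching.** A function in a Gaussian RKHS that is constant on a nonempty open set is identically zero (Steinwart & Christmann, 2008, Corollary 4.44). A $C^1$ image of the letter O with a blank background therefore lies outside $\mathcal H$. Condition (3) is then void, and O can teach a model of a cheetah as well as a model of the digit 0. Likewise, Corollary 10 applies to any labeling that equals a nonzero constant on a small patch, however irregular it is elsewhere.

**Greedy versus optimal teaching.** GFT and RFT use correct labels and generate one infinite sequence, with $\epsilon$ deciding only when to stop. We say that such a sequence *has exponent $b$* if it reaches accuracy $\epsilon$ within $O(\epsilon^{-b})$ steps as $\epsilon\to0$.

**Proposition 13.** Let $g$ be as in Theorem 11.

(a) Let $K$ be a periodic Matérn kernel with Fourier coefficients $\hat K(n)\asymp(1+|n|^2)^{-s}$, where $s\ge d$ and $s>d/2+2$. Let
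$$f^*-f^0=\sum_{j\ge0}2^{-3sj/2}\cos(2\pi2^jx_1).$$
Then $\mathrm{ITD}_g(\epsilon)=\Theta(\epsilon^{-2})$. No correctly labeled infinite sequence has an exponent below 4.

(b) Let $K$ be a Gaussian kernel on a convex body. Let $f^*-f^0=\int K_x\,d\pi(x)$, where $\pi$ is a Borel probability measure without atoms. Then
$$\mathrm{ITD}_g(\epsilon)=O\big(\log^{\max\{d,4\}}(1/\epsilon)\big).$$
No correctly labeled infinite sequence has an exponent below 2.

Lemma 6(b) explains the gap. With correct labels, the current squared error bounds the sum of squares of all future coefficients. A greedy teacher spends this budget early and has little left for fine detail. Our teacher keeps the error of constant order while it writes the detail, and removes that error in the last $O(\log(1/\epsilon))$ steps.

## 6. Concluding Remarks

In the setting studied here, fixed labels restrict a nonparametric teacher through the single inequality (3). For realizable labels and strict inequality, the cost of teaching is set by the approximability of the target, up to the additive term $R$.

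Several questions remain open. We do not know whether $R$ can be reduced to a logarithm, or what the ITD is when $g\notin\mathcal H$. Our assumptions also exclude the Laplace kernel, the hinge loss and finite pools of examples.

# Appendix

## A. Additional Discussions

Both remarks concern the *projection learner*, for which $\psi_x(u)=u$.

**The target must meet the labels.** Every iterate of this learner agrees with $g$ at the last point presented. By compactness, every limit of iterates agrees with $g$ somewhere. So the hypothesis on $f^*$ in Theorem 9 cannot be dropped.

**Theorem 9 fails in dimension one.** Take a Gaussian kernel on a short interval around $0$, with $g=0$, $r^0(0)=0$ and $(r^0)'(0)=1$. Define a curve of states by
$$\tfrac{d}{dy}w_y=-w_y'(y)K_y,\qquad w_0=r^0.$$
Then $w_y(y)=0$, and all states near the curve have slope at least $1/2$.

Presenting $y'$ maps $w_y$ to within $O(|y-y'|^2)$ of $w_{y'}$. From a nearby state that vanishes at $y$, this step has gain at least $|y-y'|^2/4$. By induction and nonexpansiveness, a sequence of small total gain $\Gamma$ ends within $O(\Gamma)$ of the curve. Hence $-r^0$ is not approachable, although it has a zero and the same norm as $r^0$.

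## B. Detailed Proofs

**Proof of Lemma 6.** (a) A step at $x$ turns the difference $h$ of two states into $h-\theta h(x)K_x$ for some $\theta\in[\alpha,1]$. Its squared norm is $\|h\|^2-\theta(2-\theta)h(x)^2$.

(b) We have $c=\theta r(x)$ with $\theta\in[\alpha,1]$, and the gain is $\theta(2-\theta)r(x)^2$.

(c) Let $n=\#S$, and let $u_1,\dots,u_n$ be the residuals at the presented points at the time they are presented. Each initial value of $r$ on $S$ has modulus at most $\sum|u_j|$. Hence $\|r\|_S^2\le n^2\sum u_j^2/\lambda_{\min}(G_S)$. By (2) and (b), the round lowers $\|r\|_S^2$ by at least $\alpha\sum u_j^2$.

(d) If $v=0$, take small multiples of a regular finite combination of the $K_x$. Otherwise let $v(q)=0$ and $\varphi=v/K_q$. Follow a segment from $q$ toward an interior point where $\varphi\neq0$, and stop when $|\varphi|$ first equals a small $\tau>0$. By the mean value theorem, some intermediate point $y$ has $\nabla\varphi(y)\ne0$. This point is interior, and $|\varphi(y)|<\tau$. The state $v-\varphi(y)K_q=(\varphi-\varphi(y))K_q$ has a regular zero at $y$. ∎

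Theorem 8 needs four lemmas. We use without comment that $\Lambda\ge1$ and that $\Lambda(\epsilon/C)=O(\Lambda(\epsilon))$ for fixed $C$.

**Lemma 14 (Reduction to one step).** Theorem 8 follows from its special case in which $J=1$ and $\mathcal A$ is a single state. The same holds for the version of Theorem 8 restricted to nodal plans.

**Proof.** A finite subcover of $\mathcal A$ gives a common radius $\rho_1$ and a common constant for one-step plans near $\mathcal A$. Regular states take positive values. So there is $0<b\le\rho_1/2$ with $\max w\ge2b$ for all $w\in\mathcal A$.

Consider a $\rho$-plan with $\rho\le\min\{b,b^2\}$. Each $r_j$ has maximum at least $b$ and minimum at most $b$, so $r_j(q_j)=b$ for some $q_j$. Let $a_j$ be the smaller root of
$$2a_jb-a_j^2=jF/J-F_r(\nu_j).$$
Then $|a_j|\le\rho/b$ and $a_0=a_J=0$.

Replace $\nu_j$ by $\nu_j+a_j\delta_{q_j}$. By (1), each step now has gain exactly $F/J$, and it has at most two more atoms. If $\rho+2\rho/b\le\rho_1/2$, each step is a one-step $\rho_1$-plan near $\mathcal A$, and it is nodal if the original plan was. Execute each step to accuracy $\epsilon/J$ and concatenate the sequences. By Lemma 6(a), the total error is at most $\epsilon$. ∎

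The next lemma is a statement about planar curves. Fix $\gamma\in(0,1)$ and $G=\begin{pmatrix}1&\gamma\\\gamma&1\end{pmatrix}$. A **pair** $\xi=(\xi_1,\xi_2)$ consists of two finite signed Borel measures on $[-1,1]$, not necessarily finitely supported. We write $|\xi|$ for the sum of their total variations.

For a Lipschitz path $\phi:[0,1]\to[-1,1]^2$, define the pair $\mathsf D\phi$ by
$$\int u\,d(\mathsf D\phi)=\sum_{i=1}^2\int_0^1u_i(\phi_i)\,d(G^{-1}\phi)_i$$
for continuous $u=(u_1,u_2)$. The map $\mathsf D$ is additive under concatenation and changes sign under reversal. Let $\zeta=(\delta_1-\delta_0,\,0)$.

**Lemma 15 (Loops).** Let $m_0=\gamma/22$. There is $B=B(\gamma)$ such that to each pair with $|\xi|\le m_0$ we can assign a $B$-Lipschitz path $\phi_\xi$ starting at $0$, and a number $a_\xi\in[-1,1]$, with
$$|\mathsf D\phi_\xi-\xi-a_\xi\zeta|\le m_0/4 .$$
Both depend continuously on $\xi$, with the total variation norm on pairs and the uniform norm on paths.

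**Proof.** Define $\mathsf W\phi$ by
$$\int u\,d(\mathsf W\phi)=\int u_1(\phi_1)\,d\phi_2+\int u_2(\phi_2)\,d\phi_1.$$
On a closed path, $\int u_i(\phi_i)\,d\phi_i=0$. So for closed paths $\mathsf D\phi=-\gamma'\,\mathsf W\phi$, where $\gamma'=\gamma/(1-\gamma^2)$.

*Step 1: total masses.* Let $n_i=\xi_i([-1,1])$, and let $\chi$ be the polygon
$$0\to n_1(1,\gamma)\to n_1(1,\gamma)+n_2(\gamma,1).$$
The components of $\mathsf D\chi$ are the oriented Lebesgue measures from $0$ to $n_1$ and from $\gamma n_1$ to $\gamma n_1+n_2$. Both components of $\beta=(\mathsf D\chi-\xi)/\gamma'$ therefore have mass zero, and $|\beta|\le2m_0/\gamma'\le1/11$.

Fix an integer $N$ with $8\gamma'/N\le m_0/4$. We will find closed paths whose $\mathsf W$-values sum to within $8/N$ of $\beta+a\zeta$, where $a=-\int s\,d\beta_1-\int s\,d\beta_2$.

*Step 2: first moments.* Let $t=2\int s\,d\beta_2$. The triangle $(-1,-1)\to(0,t)\to(0,0)\to(-1,-1)$ has $\mathsf W$-value
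$$\big(t\,\mathrm{Unif}[-1,0]-t\delta_0,\ \ \mathrm{Unif}[-1,t]-\mathrm{Unif}[-1,0]\big),$$
where $\mathrm{Unif}$ denotes the uniform probability measure. Its first moments are $-t/2$ and $t/2$, and its variation is at most $4|t|$. Subtract it from $\beta+a\zeta$. The remainder $\beta'$ has $|\beta'|\le11|\beta|\le1$, and each of its components has zero mass and zero first moment.

It now suffices to produce $(\beta_1',0)$ with error $4/N$. The pair $(0,\beta'_2)$ is handled by exchanging coordinates.

*Step 3: reduction to a grid.* Partition $[-1,1]$ into intervals $I_j$ of length $1/N$ with left endpoints $s_j$. The measure $\omega_j=\beta'_1|_{I_j}-\beta'_1(I_j)\delta_{s_j}$ has mass zero. Its positive and negative parts $\omega_j^\pm$ have a common mass $b_j$, and $\sum b_j\le1$.

Consider the graphs of the two increasing functions
$$s\mapsto-1+N(s-s_j)+\omega_j^\pm([s_j,s]),$$
with jumps filled by vertical segments. Both run from $(s_j,-1)$ to $(s_j+1/N,b_j)$. Go up the first and down the second.

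The first component of $\mathsf W$ for this loop is exactly $\omega_j$. The second is a difference of two measures on $[-1,b_j]$, each of mass $1/N$ and with density in $[0,1/N]$. Each falls short of the constant density $1/N$ by mass $b_j/N$, so their difference has variation at most $2b_j/N$. These loops thus produce $(\sum_j\omega_j,0)$ with error at most $2/N$.

*Step 4: the grid part.* What remains is $\bar\beta=\sum_j\beta_1'(I_j)\delta_{s_j}$. It has mass zero and a first moment $e$ with $|e|\le1/N$. At a further error of $2/N$, replace it by $\bar\beta-e(\delta_1-\delta_0)$. This measure lies on the grid and has zero mass and zero first moment. It is therefore a combination of second differences $\delta_{s-1/N}-2\delta_s+\delta_{s+1/N}$. The coefficients depend linearly on it and are bounded by an integer $C_N$.

For $|t|\le1$, the rectangle $(s,0)\to(s+\frac1N,0)\to(s+\frac1N,t)\to(s,t)\to(s,0)$ has $\mathsf W$-value
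$$\big(t(\delta_{s+1/N}-\delta_s),\ (\delta_0-\delta_t)/N\big).$$
Two adjacent rectangles with opposite orientations give $t$ times a second difference, with second component zero. Repeating them $C_N$ times gives any required coefficient.

*Assembly.* Join each loop to $0$ by a segment traversed in both directions, concatenate the loops, and finish with $\chi$. Put $a_\xi=-\gamma'a$, so that $|a_\xi|\le2m_0$. The stated error bound follows from the choice of $N$.

The number of pieces depends only on $N$. Give each piece a fixed time interval. Parametrize segments linearly, and parametrize the graphs of Step 3 so that $\phi_1+\phi_2$ is affine in time. The path then has a bounded Lipschitz constant. All the measures above depend continuously on $\xi$ in total variation, so the path depends continuously on $\xi$. ∎

Now fix a regular state $w$, two distinct regular zeros $p_1,p_2$, and vectors $e_i$ with $\nabla w(p_i)\cdot e_i=1$. Let $\gamma=K(p_1,p_2)\in(0,1)$. For small $\ell>0$ define the disjoint **tracks**
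$$z_i(s)=p_i+\ell se_i,\qquad s\in[-1,1].$$
We identify measures on the tracks with pairs, and functions on the tracks with pairs of functions of $s$.

In the next two lemmas, $o(\cdot)$ refers to $\ell\to0$. It is uniform in the state, the path and the number of steps. Every state $r$ with $\|r-w\|\le\sqrt\ell$ satisfies
$$(r\circ z_i)'=\ell\,(1+o(1)). \tag{4}$$

**Lemma 16 (Following a path).** Fix $B'$ and let $\ell$ be small. Let $\phi$ be a $B'$-Lipschitz path in $[-1,1]^2$. Let $r$ be a state with $\|r-w\|\le\ell$ that vanishes at both points $z_i(\phi_i(0))$. For $t=1,\dots,L$, present $z_1(\phi_1(t/L))$ and then $z_2(\phi_2(t/L))$.

The gain is $O(\ell^2/L)$. The deposit is $\ell\sigma$, where $|\sigma|=O(1)$ and, for Lipschitz $u$,
$$\Big|\int u\,d(\sigma-\mathsf D\phi)\Big|\le o(1)\|u\|_\infty+O(1/L)\big(\|u\|_\infty+\operatorname{Lip}u\big).$$
The constants in $O(\cdot)$ depend only on $\alpha,\gamma,B'$.

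**Proof.** Let $\tilde v_t,v_t\in\mathbb R^2$ be the residuals at the two points of round $t$, before and after that round, and let $v_0=0$. Let $c_t\in\mathbb R^2$ be the coefficients of the round, and let $G_t=G+o(1)$ be the Gram matrix of its points. Put $\Delta_t=\phi(t/L)-\phi((t-1)/L)$.

While the state stays within $\sqrt\ell$ of $w$, (4) gives
$$\tilde v_t=v_{t-1}+\ell\Delta_t+o(\ell/L),\qquad v_t=\tilde v_t-G_tc_t .$$
By Lemma 6(c), for small $\ell$ the passage from $\tilde v_t$ to $v_t$ shrinks the norm $(v^\top G^{-1}v)^{1/2}$ by a fixed factor below 1. Hence $v_t$, $\tilde v_t$ and $c_t$ are $O(\ell/L)$. The state moves by $O(\ell)$ in total, so by induction it does stay within $\sqrt\ell$ of $w$. This proves the bounds on the gain and on $|\sigma|$.

We also obtain
$$c_t=\ell G^{-1}\Delta_t+G^{-1}(v_{t-1}-v_t)+o(\ell/L).$$
Multiply coordinate $i$ by $u_i(\phi_i(t/L))$ and sum over $i$ and $t$. The first term gives a Riemann–Stieltjes sum for $\ell\int u\,d(\mathsf D\phi)$, with error $O(\ell/L)\operatorname{Lip}u$. Summation by parts bounds the second by $O(\ell/L)(\|u\|_\infty+\operatorname{Lip}u)$. The third contributes $o(\ell)\|u\|_\infty$. ∎

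**Lemma 17.** Theorem 8 holds for nodal plans.

**Proof.** By Lemma 14, it suffices to treat one step near $w$. Below, $C_0$ denotes constants that depend only on $\alpha,\kappa,\gamma$. We choose a small $m>0$ depending on these, then a small $\ell$, and set $\rho=m\ell$. Thus we are given $r$ and $\mu$ with
$$\|r-w\|\le m\ell,\qquad|\mu|\le m\ell,\qquad|r|\le m\ell\ \text{ on }\operatorname{supp}\mu .$$
In particular $0<F=F_r(\mu)\le2m^2\ell^2$. Let
$$L=\lceil C_1(1/F+\Lambda(\epsilon))\rceil,$$
where the large constant $C_1$ is chosen last, independently of $r,\mu,\epsilon$.

*A test space.* There is a finite-dimensional space $P$ of Lipschitz functions on the tracks with two properties:

- $g$ and every function in the unit ball of $\mathcal H$ are within $\epsilon$ of $P$, uniformly on the tracks.
- $\operatorname{Lip}u\le C\Lambda(\epsilon)\|u\|_\infty$ for all $u\in P$.

In the $C^k$ case, take continuous piecewise polynomials of degree $k$ on $O(\epsilon^{-1/k})$ equal intervals. In the analytic case, take polynomials of degree $O(\log(3/\epsilon))$, which suffice by Bernstein's theorem on geometric approximation. The second property follows from Markov's inequality $\|u'\|_\infty\le n^2\|u\|_\infty$ for polynomials of degree $n$ on $[-1,1]$ (DeVore & Lorentz, 1993).

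Give $P$ the uniform norm. Choose a finite grid on which $\max|u|\ge\frac23\|u\|_\infty$ for all $u\in P$. By the Hahn–Banach theorem, each $\lambda\in P^*$ is represented by a grid measure of variation at most $\frac32\|\lambda\|$. Let $E\lambda$ be the representing grid measure that minimizes the strictly convex norm $\|\cdot\|_1+\frac13\|\cdot\|_2$. Then $E$ is continuous and $|E\lambda|\le2\|\lambda\|$.

*Pushes.* Suppose that the current state is within $\ell/4$ of $w$, and let $|b|\le\ell/4$. By (4), the residual equals $b$ at exactly one point of each track. This point depends continuously on $b$ and on the state. To **push by $b$** is to present this point of the first track. For $b\ge0$, a push lowers the residual at every point of $\mathcal X$ by between $\alpha\kappa b$ and $b$. For $b<0$, it raises it by between $\alpha\kappa|b|$ and $|b|$.

*Phase 1.* Split $\mu$ into at most $\#\mu+L$ pieces $c_i\delta_{x_i}$, with $|c_i|\le m\ell/L$ and $\sum|c_i|=|\mu|$. Let $y_i=\psi_{x_i}^{-1}(c_i)$, so that $|y_i|\le|c_i|/\alpha$. Let $D_i$ be the current residual at $x_i$ minus $y_i$. Let $D$ be the minimum of $D_i$ over the pieces not yet deposited. Repeat the following until no piece is left.

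- If $D=0$, present a minimizing $x_i$. This deposits exactly $c_i\delta_{x_i}$.
- Otherwise, if some push of size at most $m\ell/L$ makes $D=0$, perform it.
- Otherwise, push by $\operatorname{sign}(D)\,m\ell/L$. By the intermediate value theorem, $D$ keeps its sign.

Initially $|D_i|\le2m\ell/\alpha$. The quantity $\max\{-D,0\}$ increases only when a piece is deposited, and then by at most $|c_i|$. A negative push by $b$ lowers it by at least $\alpha\kappa|b|$. So the negative pushes have total size at most $C_0m\ell$.

After a positive push, every remaining piece has $D_i\ge0$. This $D_i$ has been raised by at most $C_0m\ell$ in total. It has been lowered by at least $\alpha\kappa$ times the sum of the positive pushes so far. So these also total at most $C_0m\ell$.

These bounds hold at every moment. For small $m$, the state therefore stays within $\ell/4$ of $w$, and the procedure is well defined. The third case occurs at most $C_0L$ times, and the second is always followed by the first. So the phase ends after $O(\#\mu+L)$ steps. It deposits $\mu$ plus a measure of variation at most $C_0m\ell$ on the tracks. By Lemma 6(b), its gain is $O(\ell^2/L)$.

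*Phases 2 and 3.* These depend on parameters
$$(\lambda,b)\in\Omega=\{\lambda\in P^*:\|\lambda\|\le m_0/2\}\times[0,b_0],\qquad b_0=2m\ell/\sqrt\alpha .$$
First push by $b$. The state is now within $C_0m\ell$ of $w$. By (4), its zeros on the two tracks have parameters $s^b\in[-1,1]^2$ with $|s^b|\le C_0m$. Then apply Lemma 16 to the segment from $s^b$ to $0$, followed by $\phi_{E\lambda}$. The $\mathsf D$-value of the segment has variation at most $C_0m$.

Let $\Gamma(\lambda,b)$ be the gain of all three phases, and write their deposit as
$$\mu+\ell a\zeta+\ell\sigma,\qquad a=a_{E\lambda}.$$
Here $\sigma=\sigma(\lambda,b)$ lies on the tracks and $|\sigma|=O(1)$. The presented points and their coefficients depend continuously on $(\lambda,b)$. Hence so do $\Gamma$ and the functional $\sigma|_P\in P^*$.

By Lemmas 15 and 16,
$$\big\|\sigma|_P-\lambda\big\|\le\frac{m_0}4+C_0m+o(1)+\frac{C\Lambda(\epsilon)}L\le\frac{m_0}2$$
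for our successive choices of $m$, $\ell$ and $C_1$. For large $C_1$ we also have
$$\Gamma(\lambda,0)=O(\ell^2/L)<F<\alpha b_0^2\le\Gamma(\lambda,b_0). \tag{5}$$

*The fixed point.* Let $\Pi$ be the nearest point map from $\mathbb R$ onto $[0,b_0]$. The continuous map
$$(\lambda,b)\mapsto\big(\lambda-\sigma|_P,\ \Pi(b+F-\Gamma)\big)$$
sends $\Omega$ into itself, so it has a fixed point by Brouwer's theorem. At this point $\sigma|_P=0$. By (5), $b$ is neither $0$ nor $b_0$, and therefore $\Gamma=F$.

From now on $\ell$ is fixed and constants may depend on it. Since $\sigma$ annihilates $P$, both $\|K\sigma\|$ and $|\int g\,d\sigma|$ are at most $\epsilon|\sigma|=O(\epsilon)$. Put $r'=r-K\mu$ and $r''=r'-\ell aK\zeta$. By (1), the equality $\Gamma=F$ reads
$$F_{r'}(\ell a\zeta)+F_{r''}(\ell\sigma)=0 .$$
The second term is $O(\epsilon)$, because $g-r''$ is bounded in $\mathcal H$. The first equals $\ell^2a\,(2+o(1))$, by (4) and $\|K\zeta\|=O(\ell)$. Hence $a=O(\epsilon)$.

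The final state is thus within $O(\epsilon)$ of $r-K\mu$, after $O(\#\mu+L)$ steps. Rescaling $\epsilon$ by a constant completes the proof. ∎

**Proof of Theorem 8.** By Lemma 14, it suffices to treat one step near a regular state $w$. Take regular zeros $p\ne p'$, and small open balls $U,U'$ around them whose closures are disjoint and lie in the interior of $\mathcal X$.

*States with a prescribed zero.* Choose $e$ with $\nabla w(p)\cdot e>0$. Let $T_\tau=(K_{p+\tau e}-K_p)/\tau$ for $0<\tau\le\tau_0$, where $\tau_0$ is small, and let $T_0=\partial_eK_p$. For $y\in\mathcal X\setminus U$, the space $\operatorname{span}\{K_p,K_y,T_\tau\}$ has dimension three. We pick two vectors in it.

- Let $h$ interpolate $w$ at $p$, $y$ and $p+\tau e$. For $\tau=0$, the last condition is replaced by $\partial_eh(p)=\partial_ew(p)$. Then $\langle h,T_\tau\rangle>0$.
- Let $u$ be the unit vector with $u(p)=u(y)=0$ and $\langle u,T_\tau\rangle>0$.

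Define
$$w_{y,\tau}=w-h+\|h\|u .$$
This state depends continuously on $(y,\tau)\in(\mathcal X\setminus U)\times[0,\tau_0]$, and it vanishes at $p$ and at $y$. For $\tau=0$, its zero at $p$ is regular. For $y=p'$ we have $h=\|h\|u$, so $w_{p',\tau}=w$.

For $\tau>0$ we can write $w_{y,\tau}=w-K\nu(y)$, with $\nu(y)$ supported on $\{p,p+\tau e,y\}$. By (2), $F_w(\nu(y))=0$.

Repeat the construction with the roles of $(p,U)$ and $(p',U')$ exchanged. Let $\mathcal A$ be the union of the two families with $\tau=0$. It is a compact set of regular states. Let $\rho$ be its radius from Lemma 17.

*Sweeping the zero set.* Fix a small $\tau>0$. Since $d\geq2$, the set $\mathcal X\setminus U$ is path connected. Take a closed walk $p'=y_0,y_1,\dots,y_n=p'$ in it, with short steps, that passes close to each of its points. Join $\nu(y_i)$ to $\nu(y_{i+1})$ by a line segment in the space of measures, subdivided into steps of variation at most $\rho/2$.

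Let $\iota=\max_i\|w_{y_i,\tau}-w_{y_{i+1},\tau}\|$, which is small. Along the $i$th segment, the state is within $\iota$ of $w_{y_i,\tau}$. The gain is quadratic along the segment and vanishes at both ends, so it lies in $[0,\iota^2]$. The increments are supported on $\{p,p+\tau e,y_i,y_{i+1}\}$. The state is small at these four points, because the functions $w_{y,\tau}$ are uniformly Lipschitz.

Append the corresponding walk for the other family. For small $\tau$ and fine enough walks, we obtain fixed measures $0=\pi_0,\pi_1,\dots,\pi_J=0$ with two properties:

- Starting from $w$, they satisfy all conditions of a nodal $(\rho/2)$-plan near $\mathcal A$, except that the total gain is zero.
- Every $x\in\mathcal X$ satisfies $|(w-K\pi_{j-1})(x)|\le\rho/2$ for some $j\in\{1,\dots,J\}$.

*Inserting the step.* Let $(r,\mu)$ be a one-step $\rho'$-plan near $w$. Assign each atom of $\mu$ to an index $j$ as in the second property, so that $\mu=\sum_j\beta_j$. Put $\nu_j=\pi_j+\beta_1+\dots+\beta_j$.

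If $\rho'$ is small enough in terms of the fixed measures $\pi_j$, this is a nodal $\rho$-plan near $\mathcal A$, starting from $r$, with $\nu_J=\mu$. Since $J$ and the $\pi_j$ are fixed, Lemma 17 executes it with $O(\#\mu+1/F_r(\mu)+\Lambda(\epsilon))$ examples. ∎

**Proof of Theorem 9.** If $g\in\mathcal H$, then $\|r\|$ never increases, by (2) and Lemma 6(b). This proves necessity.

*Claim.* If $r$ and $r'=r-K\nu$ are regular and $F=F_r(\nu)>0$, then $r'$ is approachable from $r$.

Let $p\neq p'$ be regular zeros of $r$ and $r'$ respectively. Choose a finite set $S$ that contains $p$, $p'$, the support of $\nu$, and a point where $r'\neq0$. Enlarge it until $V=\operatorname{span}\{K_x:x\in S\}$ realizes all values and gradients at $p$ and $p'$. Write $r=\bar r+h$ and $r'=\bar r+h'$, with $\bar r|_S=0$ and $h,h'\in V$. By (2), $\|h\|>\|h'\|>0$.

Let $V_p=\{v\in V:v(p)=0\}$, and let $Z_p\subset V_p$ be defined by $\nabla(\bar r+v)(p)=0$. This is an affine subspace of codimension $d\ge2$ in $V_p$. Define $V_{p'}$ and $Z_{p'}$ likewise. Choose $h''\in V_p\cap V_{p'}$ outside $Z_p\cup Z_{p'}$, with $\|h'\|<\|h''\|<\|h\|$.

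Join $h$ to $h''$ in $V_p$ by a polygon whose consecutive vertices satisfy $\langle v_{i+1},v_{i+1}-v_i\rangle<0$. A polygon finely inscribed in a logarithmic spiral will do. This condition is open, and it makes the norm strictly decreasing along the polygon. Since $Z_p$ has codimension at least two, a small generic perturbation of the inner vertices avoids $Z_p$. Join $h''$ to $h'$ in $V_{p'}\setminus Z_{p'}$ in the same way.

The states $\bar r+v$ along the whole polygon form a compact set $\mathcal A$ of regular states. Let $h_j$ be the point of the polygon with $\|h_j\|^2=\|h\|^2-jF/J$, and define $\nu_j$ on $S$ by $K\nu_j=h-h_j$. For any $\rho>0$, this is a $\rho$-plan near $\mathcal A$ once $J$ is large. Theorem 8 proves the claim.

*Sufficiency.* Let $r^0=g-f^0$ and $w=g-f^*$. By Lemma 6(a), it suffices to approximate $(r^0,w)$ by pairs $(r,r')$ as in the claim.

Suppose first that $g\in\mathcal H$. The case $r^0=0$ is trivial. Otherwise, shrinking $w$ slightly makes (3) strict. By Lemma 6(d), we can move both states slightly to regular ones. We then approximate their difference by some $K\nu$. Regularity and the strict inequality persist, so the gain is positive.

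Now suppose that $g\notin\mathcal H$. In the same way we obtain regular states $r$ and $r-K\nu$ near $r^0$ and $w$. The functional $K\mu\mapsto\int g\,d\mu$ is unbounded, since otherwise the Riesz theorem would put $g$ in $\mathcal H$. So there are $\mu_n$ with $\|K\mu_n\|\to0$ and $\int g\,d\mu_n\to\infty$. Then $F_r(\nu+\mu_n)\to\infty$, and the claim applies for large $n$.

*One sequence for all learners.* Take a sequence of accuracy $\epsilon/2$ for the projection learner, and repeat each of its points $n$ times. For any learner satisfying Assumption 4, $n$ presentations of $x$ take $r$ to within $(1-\alpha)^n|r(x)|$ of $r-r(x)K_x$. By Lemma 6(a), the total deviation is at most the sum of these errors along the trajectory of the projection learner. For large $n$, this sum is at most $\epsilon/2$. ∎

**Proof of Corollary 10.** Let $\mathcal H_U$ be the closed span of $\{K_x:x\in U\}$, which is isometric to the RKHS on $U$. From any state $r$, repeating a point of $U$ approaches a state in $r+\mathcal H_U$ with a zero in $U$. By Theorem 9 on $U$, every state in $r+\mathcal H_U$ with a zero in $U$ is then approachable from $r$.

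Fix $x\in\mathcal X$ and $c\in\mathbb R$. Since $K>0$, evaluation at $x$ is nonzero on $\mathcal H_U$. It is therefore linearly independent there of evaluation at some $p\in U$. So we can approach a state in $r+\mathcal H_U$ that vanishes at $p$ and equals $\psi_x^{-1}(c)$ at $x$. Presenting $x$ then leads into the coset $r-cK_x+\mathcal H_U$.

Iterating, we reach a dense set of cosets of $\mathcal H_U$. A state $v$ with a zero $p\in U$ is a limit of states $v_n$ in these cosets, and hence of the states $v_n-v_n(p)K_p$. So every state with a zero in $U$ is approachable.

Finally, let $w=g-f^*$ vanish at $q$. Some state $w-aK_q$ has a zero in $U$, and repeating $q$ from that state approaches $w$. ∎

**Proof of Theorem 11.** Let $r^0=g-f^0$ and $w=g-f^*$.

*Lower bound.* If $T$ steps have deposit $\nu$, then $\#\nu\le T$. By Lemma 6(b),
$$|\nu|^2\le T\sum_tc_t^2\le T\|r^0\|^2 .$$
For a sequence of accuracy $\epsilon$, this gives $\Phi(\epsilon)\le(1+\|r^0\|^2)T$.

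*Upper bound.* There is $R_0>\|w\|$ such that every state with a zero and with norm at most $R_0$ is approachable from $r^0$. In the second case of the theorem, this is Theorem 9. In the first case $w=0$. We repeat a point $x$ with $r^0\notin\mathbb RK_x$, and apply Theorem 9 from the nonzero limit state $r^0-r^0(x)K_x$.

By Lemma 6(d), choose a regular state $w'=w-K\pi$ with $\|w'\|<R_0$, where $\pi$ is supported on a finite set $S$ of zeros of $w$. Let $\rho$ be given by Theorem 8 for $\mathcal A=\{w'\}$. Note that $g\in\mathcal H$ is as smooth as the feature map. Fix $\tau>0$, small in terms of $\rho$ and $\|r^0\|$. The teaching sequence has three parts.

*First part.* Aim at a multiple of $w'$ slightly larger than $w'$. This gives a finite sequence, independent of $\epsilon$, that ends at a state $r=r^0-K\pi'$ with
$$\|r-w'\|\le\tau,\qquad\|r\|>\|w'\| .$$

*Second part.* Take $\nu$ with $\|r^0-K\nu-w\|\le\epsilon$ and $\#\nu+|\nu|^2\le\Phi(\epsilon)+1$. Put $\mu=\nu+\pi-\pi'$ and $M=1+|\mu|$. Then $\|r-K\mu-w'\|\le\epsilon$. For small $\epsilon$ we therefore have $\|K\mu\|\le2\tau$ and $F_r(\mu)\ge F_0$, where $F_0>0$ does not depend on $\epsilon$.

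Split $\mu$ into $n\le\#\mu+M^2/\tau^2$ pieces $c_i\delta_{x_i}$, with $|c_i|\le\tau^2/M$ and $\sum|c_i|=|\mu|$. Then $\sum c_i^2\le\tau^2$. The vectors $v_i=c_iK_{x_i}-K\mu/n$ sum to zero, and $\sum\|v_i\|^2\le\tau^2$.

Order them as follows. If the current partial sum is $v$, the remaining vectors sum to $-v$. So one of them has nonpositive inner product with $v$, and we take it next. All partial sums of the $v_i$ then have norm at most $\tau$. Hence all partial sums of the $c_iK_{x_i}$ have norm at most $3\tau$.

Group consecutive pieces into $J=O(M)$ blocks of variation at most $\rho$. All intermediate states are within $4\tau$ of $w'$. By (2), all intermediate gains have modulus at most $3\tau(2\|r^0\|+3\tau)$. So this is a $\rho$-plan near $w'$. By Theorem 8, it can be executed to accuracy $\epsilon/2$ with
$$O\big(\#\mu+M^2+M\Lambda(\epsilon/M)\big)$$
examples.

In the $C^k$ case, Young's inequality gives $M^{1+1/k}\epsilon^{-1/k}\le M^2+\epsilon^{-2/(k-1)}$. In the analytic case, $M\log^2(3M/\epsilon)=O(M^2+\log^4(1/\epsilon))$. The cost is therefore $O(\Phi(\epsilon)+R(\epsilon))$, and the state is now within $3\epsilon/2$ of $w'$.

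*Third part.* Cycle through $S$. Starting from $w'$, the states stay in $w+\operatorname{span}\{K_x:x\in S\}$. Since $w$ vanishes on $S$, their distance to $w$ is $\|\cdot\|_S$. By Lemma 6(c), it falls below $\epsilon/2$ in $O(\log(1/\epsilon))$ steps. By Lemma 6(a), the actual state ends within $2\epsilon$ of $w$. ∎

**Proof of Proposition 13.** A correctly labeled sequence with exponent $b>0$ has $\|f^t-f^*\|=O(t^{-1/b})$, since its error is nonincreasing. By Lemma 6(b) and the Cauchy–Schwarz inequality,
$$\sum_{2^j\le t<2^{j+1}}|c_t|=O\big(2^{j(1/2-1/b)}\big). \tag{6}$$

(a) Let $\omega=2^j$ and $u=\cos(2\pi\omega x_1)$. Then $\|u\|\asymp\omega^s$ and $\langle f^*-f^0,u\rangle\asymp\omega^{s/2}$. Any $\nu$ with $\|f^*-f^0-K\nu\|\le\epsilon$ satisfies
$$|\nu|\ge\int u\,d\nu\ge c\,\omega^{s/2}-C\epsilon\,\omega^s .$$
Taking $\omega^{s/2}$ comparable to a small multiple of $1/\epsilon$ gives $|\nu|\gtrsim1/\epsilon$.

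Conversely, truncating the series at frequency $\omega$ leaves an error $O(\omega^{-s/2})$. The truncation equals $\int K_x\varphi(x)\,dx$ for a trigonometric polynomial $\varphi$ with $\sum_n|\hat\varphi(n)|=O(\omega^{s/2})$. Replace the integral by its Riemann sum on the grid with $4\omega$ points per axis. The resulting measure has $O(\omega^d)$ atoms and variation $O(\omega^{s/2})$. The aliasing error is at most
$$\sum_n|\hat\varphi(n)|\Big(\sum_{l\in\mathbb Z^d\setminus\{0\}}\hat K(n+4\omega l)\Big)^{1/2}=O(\omega^{-s/2}).$$
Taking $\omega\asymp\epsilon^{-2/s}$ and using $s\ge d$, we get $\Phi(\epsilon)\asymp\epsilon^{-2}$. The feature map is $C^2$ because $s>d/2+2$, so Theorem 11 gives $\mathrm{ITD}_g(\epsilon)=\Theta(\epsilon^{-2})$.

If a sequence had an exponent below 4, it would have one $b\in(2,4)$. By (6), its deposit at time $t$ would have variation $O(t^{1/2-1/b})$. The lower bound above requires variation at least of order $t^{1/b}$, which forces $b\ge4$.

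(b) The Gaussian feature map is entire. Its Taylor polynomials of degree $O(\log(1/\epsilon))$ approximate it within $\epsilon/2$ on $\mathcal X$. By Carathéodory's theorem, some probability measure with $O(\log^d(1/\epsilon))$ atoms has the same moments as $\pi$ up to that degree. Hence $\Phi(\epsilon)=O(\log^d(1/\epsilon))$, and Theorem 11 gives the upper bound.

An exponent $b<2$ would give $\sum_t|c_t|<\infty$ by (6). The purely atomic finite measure $\sum_tc_t\delta_{x_t}$ would then agree with $\pi$ on all of $\mathcal H$. Since the Gaussian RKHS is dense in $C(\mathcal X)$, the two measures would be equal. This is impossible, because $\pi$ is a probability measure without atoms. ∎
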